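# A Cube-Root Law for the Value of Carbon Forecasts in Worst-Case Data Center Power Flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data center (DC) can serve the grid by announcing an interval of power levels in each time slot and letting the grid operator choose from it. Wang and Chen recently proposed computing such intervals without predictions while limiting workload delay and emissions. This paper determines how far guarantees of this kind can go in the worst case over bounded carbon intensities, rewards and dispatch signals. We start from a schedule of divisible workloads that keeps a DC at least $a$ MW from both power limits. We allow $D$ further slots of delay and provide an exact carbon forecast for the next $H$ slots. Without a forecast, the least increase in emission rate needed to offer a fraction $f$ of the width $a$ is $(1+O(1/D))f^2a\Delta/(8D)$, where $\Delta$ is the range of the intensity. Hence no positive fraction is carbon neutral. For $H\ge1$, the largest carbon-neutral fraction is $1-\Theta(D^{-2}+H^{-2/3})$, and the full width costs $\Theta(a\Delta/(D\min\{D,H^{1/3}\}))$. The algorithms apply to every DC network with such a schedule. The matching lower bounds hold for a single DC at half load and cover randomized policies. For $H\ge1$, they use time-varying rewards announced slot by slot.

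## I. Introduction

The electricity demand of data centers (DCs) is rising quickly, and much of their work can wait. A DC can therefore give the grid operator some control over its consumption. That control has a side effect: work postponed at the operator's request must be done later, possibly on dirtier electricity.

Several lines of research describe the control that a flexible load can hand over. Reference [2] treated the offered reserve as an adjustable uncertainty set, and [3] found tradeoffs among the battery parameters that deferrable loads can emulate. Closed-loop schemes, which revise the offer after each dispatch, were developed in [4], [5]. Wang and Chen [1] brought this approach to carbon-constrained DC networks. Their algorithm uses Lyapunov optimization [6] and needs no predictions. They give a delay bound conditional on bounded queues and a suboptimality bound $B/V$, where $V$ is a tuning parameter. They give no converse, so it is unclear what is lost by doing without predictions.

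Converse results are available when the controller chooses its own consumption. Examples include the cost–delay tradeoff of Berry and Gallager [7] and recent regret bounds for storage [8], [9]. For smooth, strongly convex costs with switching penalties, regret decays exponentially in the forecast horizon [10]. These results do not cover a DC that offers intervals, because the last move in each slot belongs to the grid operator. That move may be correlated with carbon intensities the DC has not yet seen.

We determine the worst-case cost of giving away this move. The setting is a reference schedule with a constant two-sided power margin, $D$ slots of added delay, and an exact $H$-slot carbon forecast. Our contributions are two-fold.

(1) ***Limit of Prediction-Free Algorithms***: For $H=0$, we find the least carbon overhead of any given amount of flexibility, with its exact leading constant as $D\to\infty$. On a DC at half load, no prediction-free algorithm guarantees bounded delay, positive flexibility and zero overhead together. A one-slot forecast already makes half of the margin carbon neutral.

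(2) ***Cube-Root Law***: Let $R=\min\{D,(H+1)^{1/3}\}$. Offering the whole margin has normalized worst-case overhead $\Theta(1/(DR))$. Removing the overhead costs a fraction $\Theta(1/R^2)$ of the flexibility. The algorithms deliver their width in every slot. The lower bound, again at half load, holds even for the reward-weighted average width used in [1], with rewards revealed online.

To our knowledge, these are the first tight bounds relating offered flexibility, emissions, delay and forecast length. The proofs borrow three ideas. The hard inputs use adverse selection [11], in the form of an informed player whose actions make the public estimate a simple random walk [12]. The prediction-free policy uses a shifted quadratic Lyapunov function, as in [13]. The analysis with forecasts adapts the potential and Cauchy–Schwarz argument by which Paterson, Peres, Thorup, Winkler and Zwick showed that $n$ stacked blocks overhang a table by $O(n^{1/3})$ [14, Lemma 5.10].

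Section II formulates the problem. Section III presents the bounds and algorithms, Section IV illustrates them, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

We first describe the DC system and then reduce it to a game played at each DC.

### A. System framework

We use the system of [1]. Mapping nodes forward divisible work, measured in energy, to DCs over capacitated links. Each DC $i$ serves its queue in first-in-first-out (FIFO) order at a power in $[0,\bar P_i]$. Slots have unit length, and work may be processed in the slot in which it arrives. The carbon intensity $\beta_{i,t}$ lies in a known interval of length $\Delta_i>0$.

In each slot, every DC observes a reward $\gamma_{i,t}$ and reports a power interval. Its grid operator then selects a point of that interval. Flexibility is the time average of reward times width.

A *reference schedule* is any feasible routing and processing plan that is generated online, independently of the dispatch signals. Let $y_{i,t}$ be its power at DC $i$. It has *margin* $a_i>0$ if

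$$a_i\le y_{i,t}\le \bar P_i-a_i\qquad\text{for all }t.$$

Delay and emissions are measured against this schedule. In particular, if it meets a long-term carbon budget, so does every policy with zero overhead.

Our lower bounds use the *half-loaded DC*. It has one mapping node, one DC of capacity $2a$, a link of capacity at least $a$, and arrivals of $a$ per slot. Its reference schedule processes work on arrival.

### B. Flexibility, delay and carbon overhead

Write the dispatched power as $y_{i,t}-a_ix_{i,t}$, so that $x_{i,t}$ is the normalized amount of work postponed. Dropping the index $i$, define the *lag* by

$$q_1=0,\qquad q_{t+1}=q_t+x_t.$$

A reported power interval corresponds to an interval $X_t=[\check x_t,\hat x_t]$ of width $w_t$. For an integer $D\ge1$, we require

$$X_t\subseteq[-1,1],\qquad q_t+X_t\subseteq[0,D].\tag{1}$$

**Proposition 1.** *If every DC satisfies (1) and the reference routing is kept, then every sequence of simultaneous dispatches is feasible. All work finishes at most $D$ slots later than in the reference schedule. Conversely, every feasible policy for the half-loaded DC with worst-case delay at most $D$ satisfies (1), whatever its routing.*

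*Proof.* The margin keeps the power in $[0,\bar P_i]$. The backlog of DC $i$ is its reference backlog plus $a_iq_{i,t}$, so it is nonnegative. The work done by the end of slot $t+D$ is at least $\sum_{s\le t+D}y_{i,s}-a_iD\ge\sum_{s\le t}y_{i,s}$. FIFO service then gives the delay bound.

For the converse, power in $[0,2a]$ means $x_t\in[-1,1]$. The total unfinished work after slot $t$ is $aq_{t+1}\ge0$. It consists only of arrivals from the last $D$ slots, so $q_{t+1}\le D$. ∎

The extra emissions of a DC are $-a\sum_t\beta_tx_t$. Since $\sum_{t\le T}x_t$ is bounded, adding a constant to all intensities leaves their time average unchanged. We therefore normalize $\beta_t$ and $\gamma_t$ to $[0,1]$ and measure overhead in units of $a\Delta$.

A policy with *forecast horizon* $H\in\{0,1,\dots,\infty\}$ chooses $X_t$ subject to (1). It knows the past, the current reward $\gamma_t$, and $\beta_t,\dots,\beta_{t+H}$. It may randomize.

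**Definition 1.** A pair $(f,\eta)$ is *attainable* if some policy satisfies

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\gamma_t(w_t-f)\ge0,\qquad \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T(-\beta_tx_t)\le\eta\tag{2}$$

for all sequences $(\beta_t)$ and $(\gamma_t)$ and all dispatch rules. Let $\eta^*(f;D,H)$ be the infimum of such $\eta$. Let $f^*(D,H)$ be the supremum of the $f$ for which $(f,0)$ is attainable.

No $f>1$ is attainable. Indeed, with constant rewards and dispatch $x_t=\hat x_t$, we have $w_t\le1+x_t$, so the long-run average width is at most one. Thus $f$ is a fraction of the largest width that the half-loaded DC can guarantee.

## III. Online Algorithms and Their Limits

We construct one family of hard inputs and then give algorithms that match it, first without forecasts and then with them.

### A. Design of hard inputs

Fix an integer $K\ge2$ and let $\delta=1/(K-1)$. Let $(W_s)_{s\in\mathbb Z}$ be the stationary walk on the levels $\{0,\dots,K-1\}$ that attempts a step $\pm1$ with equal probability and stays put if the step would leave this set. Each $W_s$ is uniform.

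Divide time into rounds $s=1,2,\dots$ of $L$ slots. Round $s$ has a window $\mathcal W_s$ of $L$ consecutive levels. During the round, the intensity runs through the values $\delta j$, $j\in\mathcal W_s$, in increasing order. We use either of two window types.

- *Full window:* $L=K$, so the intensities are deterministic.
- *Moving window:* choose integers $r,\ell\ge0$ with $L=2r+1\le K$ and $\ell L\ge H$. The window is centered at $W_{s-\ell}$ and shifted inward, if necessary, just enough to fit.

Let $\tau_s$ be the slot of round $s$ with intensity $\delta W_s$, or the last slot of the round if there is none. Put $\tau_0=0$ and define

$$m_t=\delta W_s\quad(\tau_{s-1}<t\le\tau_s),\qquad \theta_t=m_{t+1}-\beta_t.$$

One can read $m_t$ as the public estimate of the intensity at which postponed work will eventually run.

Let $\mathcal G_t$ be the $\sigma$-field generated by $(W_s)_{s\le1}$, by $m_1,\dots,m_t$, and by the policy's random bits, which are independent of the walk. Set $\pi_t^\pm=\mathbb E[\max\{\pm\theta_t,0\}\mid\mathcal G_t]$. The reward and the dispatch are

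$$\gamma_t=\max\{\pi_t^+,\pi_t^-\},\qquad x_t=\begin{cases}\hat x_t,&\theta_t>0,\\ \check x_t,&\theta_t\le0.\end{cases}\tag{3}$$

Finally, let $\nu=\Pr\{W_s\notin\mathcal W_s\}$, and let $\bar\gamma$ be the average of $\mathbb E\gamma_t$ over a round. By stationarity, neither depends on $s$.

**Lemma 1.** *For either window type, every attainable pair satisfies*

$$\eta\ \ge\ \frac{\delta}{2L}\Big(1-\nu-\frac{D+2}{K}\Big)-(1-f)\bar\gamma.\tag{4}$$

Lemma 1 is proved in Appendix A. The proof also covers policies that know the law of this input and satisfy (2) only in expectation under it. The operator's choice between the two endpoints never depends on the policy. By symmetry, the long-run mean intensity is $1/2$, so zero overhead here means meeting a fixed carbon budget that is known in advance.

### B. Prediction-free policies

For an interval $C=[c,c+f]$ and a point $z$, define

$$N(z,C)=\begin{cases}[z,z+f],&z<c,\\ C,&z\in C,\\ [z-f,z],&z>c+f.\end{cases}$$

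This interval has width $f$, contains $z$, and lies in the convex hull of $\{z\}\cup C$. Our prediction-free policy lets the operator choose

$$q_{t+1}\in N(q_t,C_t),\qquad C_t=(D-f)\beta_t+[0,f].\tag{5}$$

**Theorem 1.** *For $H=0$, $D\ge2$ and $0<f\le1$,*

$$\frac{f^2}{8(D+2)}\ \le\ \eta^*(f;D,0)\ \le\ \frac{f^2}{8(D-1)}.$$

*Policy (5) achieves the upper bound. The lower bound holds already for constant rewards, and also for $D=1$. In particular, $f^*(D,0)=0$ for every $D$.*

Theorem 1 is proved in Appendix B.

The algorithm of [1] has $H=0$. On the half-loaded DC, the lower bound therefore applies to every tuning of it that keeps delays within $D$, and to every prediction-free replacement. For fixed $f>0$, a worst-case overhead of $O(1/V)$ requires delay $\Omega(V)$. This does not contradict Lyapunov guarantees for independent, identically distributed inputs, since our intensities form a Markov chain.

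A very short forecast changes the conclusion.

**Proposition 2.** *If $D\ge1$ and $H\ge1$, then $(1/2,0)$ is attainable.*

*Proof.* Summation by parts gives

$$-\sum_{t=1}^T\beta_tx_t=\sum_{t=1}^Tq_{t+1}(\beta_{t+1}-\beta_t)-\beta_{T+1}q_{T+1}.\tag{6}$$

Offer $q_{t+1}\in[0,\frac12]$ if $\beta_{t+1}\ge\beta_t$, and $q_{t+1}\in[\frac12,1]$ otherwise. These offers satisfy (1). Each summand in (6) is at most $\frac12(\beta_{t+1}-\beta_t)$, so the total is at most $\frac12$. ∎

### C. Real-time algorithm with forecasts

To go beyond one half, we plan for a block of $n$ slots with known prices $b_1,\dots,b_n\in\mathbb R$. These prices will be shifted intensities. For $\kappa>0$, let $\Phi$ be the linear interpolation of $\kappa k^2/2$ over the integers $k$. Then

$$\kappa z^2/2\le\Phi(z)\le\kappa z^2/2+\kappa/8.\tag{7}$$

All functions $U_t$ below are likewise linear between consecutive integers.

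> **Algorithm 1: Interval offers for one block**
>
> **Input:** $\kappa$, prices $b_1,\dots,b_n$, and an initial state $z_1\in\mathbb R$.
>
> **1. Backward pass.** Set $U_{n+1}=\Phi$. For $t=n,\dots,1$:
> - Let $k_t$ be an integer minimizing $\phi_t(z)=U_{t+1}(z)-b_tz$.
> - Let $k_t'$ minimize $\phi_t$ over $\{k_t-1,k_t+1\}$, and let $C_t$ be the segment between $k_t$ and $k_t'$.
> - Obtain $U_t$ from $U_{t+1}$ by adding $h_t=\phi_t(k_t')-\phi_t(k_t)$ to its value at $k_t$. Values at the other integers are unchanged.
>
> **2. Forward pass.** In slot $t=1,\dots,n$, let the operator choose $z_{t+1}\in N(z_t,C_t)$.

**Lemma 2.** *Whatever the operator chooses, Algorithm 1 has the following properties.*

*(i)* $\displaystyle-\sum_{t=1}^nb_t(z_{t+1}-z_t)+\Phi(z_{n+1})-\Phi(z_1)\le\kappa n^{2/3}$.

*(ii) Every point of $C_t$ is within $\frac32n^{1/3}$ of $b_t/\kappa$.*

*(iii) If $z_1=0$ and $|b_t|>\frac32\kappa n^{1/3}$ for all $t$, then the left side of (i) is at most zero.*

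Lemma 2 is proved in Appendix C. A slot-by-slot drift bound would give order $\kappa n$ in (i), so the forecast saves a factor $n^{1/3}$.

### D. The cube-root law

Recall that $R=\min\{D,(H+1)^{1/3}\}$.

**Theorem 2.** *The following pairs are attainable by deterministic policies that offer the stated width in every slot.*

*(a) $\big(1,\ 16/(DR)\big)$, for all $D\ge1$ and $H\ge0$.*

*(b) $\big(1-15n^{-2/3},\ 0\big)$, for every integer $n\ge59$ with $H\ge2n-1$ and $D\ge57n^{1/3}$.*

**Theorem 3.** *For all $D\ge1$ and $H\ge0$, if $1-(48R)^{-2}\le f\le1$, then*

$$\eta^*(f;D,H)\ge\frac1{1152\,DR}.$$

Theorems 2 and 3 are proved in Appendices D and E. Theorem 3 uses the time-varying rewards (3). It applies in particular to any policy that offers width at least $f$ in every slot, since such a policy meets the first condition of (2) for all rewards.

**Corollary 1.** *With absolute implied constants, for all $D\ge1$ and $H\ge0$,*

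$$\eta^*(1;D,H)=\Theta\Big(\frac1{DR}\Big),\qquad 1-f^*(D,H)=\Theta\Big(\frac1{D^2}+\frac1{(H+1)^{2/3}}\Big).$$

*Proof.* The last expression has order $R^{-2}$. Theorem 3 gives both lower bounds, and Theorem 2(a) gives the first upper bound. For the second, take $n=\lfloor(R/57)^3\rfloor$. If $n\ge59$, Theorem 2(b) applies. Otherwise $R$ is bounded by an absolute constant, and $f^*\ge0$ suffices. ∎

Thus, as $\epsilon\to0$, guaranteeing a fraction $1-\epsilon$ of the margin at no carbon cost requires delay of order $\epsilon^{-1/2}$ and a forecast of order $\epsilon^{-3/2}$. These orders also suffice. Neither resource can replace the other, and forecasts longer than $D^3$ slots improve only the constants.

The hard input explains the exponent. The walk takes one step per sweep of $L$ slots and needs about $L^2$ steps to leave a window. A window can therefore be published about $L^3$ slots ahead and still contain the walk when it is used.

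## IV. Numerical Illustration

The following values are evaluated directly from Theorem 1. Take a DC of capacity 30 MW, as in [1], with a load of 15 MW and intensities between 0.2 and 0.5 t CO₂/MWh. On the hard inputs, the reference schedule emits 5250 kg CO₂/h.

**Table I.** Least worst-case overhead of a prediction-free 15 MW interval, rounded outward.

| Delay $D$ (h) | Lower bound (kg CO₂/h) | Upper bound (kg CO₂/h) |
|---|---|---|
| 2 | 140 | 563 |
| 6 | 70 | 113 |
| 24 | 21 | 25 |

Halving the width divides these entries by four. By Proposition 2, a one-hour forecast removes the long-run overhead of that 7.5 MW interval, with one hour of delay. The constants in Theorems 2 and 3 are not optimized, so those theorems describe scaling and do not give design values.

## V. Conclusion

We determined the worst-case carbon cost of offering power intervals around a reference schedule with a constant two-sided margin. Without predictions, the cost is positive for every finite delay, and its leading constant is $1/8$. With exact forecasts, the cost of the full margin and the width lost to carbon neutrality are both governed by $\min\{D,(H+1)^{1/3}\}$.

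The lower bounds are proved at half load, and particular systems may do better. Two questions remain open: the effect of forecast errors, and the tradeoff for $H\ge1$ when rewards are constant and only the average width matters.

## Appendix A: Proof of Lemma 1

Let $t$ lie in round $s$. Then $\mathcal G_t$ determines $W_{s'}$ for all $s'\le s$, and hence $\tau_s$. With a moving window, the forecast reaches at most round $s+\ell$, so it is $\mathcal G_t$-measurable. With a full window, it is deterministic. The rewards up to slot $t$ and the endpoint choices before slot $t$ are also $\mathcal G_t$-measurable. By induction, so are $q_t$ and $X_t$.

If $t\ne\tau_s$, then $m_{t+1}=m_t$. If $t=\tau_s$, then, given $\mathcal G_t$, the value $m_{t+1}$ results from a fresh step of the walk.

Since $m_{t+1}x_t=m_{t+1}q_{t+1}-m_tq_t-q_t(m_{t+1}-m_t)$ and $m_{T+1}q_{T+1}\le D$, we have

$$-\sum_{t=1}^T\beta_tx_t\ \ge\ \sum_{t=1}^T\theta_tx_t+\sum_{t=1}^Tq_t(m_{t+1}-m_t)-D.\tag{A.1}$$

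Consider the first sum on the right. By (3), $\mathbb E[\theta_tx_t\mid\mathcal G_t]=\pi_t^+\hat x_t-\pi_t^-\check x_t$. If $\pi_t^+\ge\pi_t^-$, write this as $\pi_t^+w_t+(\pi_t^+-\pi_t^-)\check x_t$ and use $\check x_t\ge-1$. Otherwise, write it as $\pi_t^-w_t-(\pi_t^--\pi_t^+)\hat x_t$ and use $\hat x_t\le1$. In both cases,

$$\mathbb E[\theta_tx_t\mid\mathcal G_t]\ \ge\ \gamma_t(w_t-1)+\min\{\pi_t^+,\pi_t^-\}.\tag{A.2}$$

The minimum is nonnegative. It equals $\delta/2$ at $t=\tau_s$ whenever $W_s\in\mathcal W_s$ and $0<W_s<K-1$. This event has probability at least $1-\nu-2/K$.

In the second sum, the conditional mean of $m_{t+1}-m_t$ is negative only if $t=\tau_s$ and $W_s=K-1$. It then equals $-\delta/2$. Because $0\le q_t\le D$, each round contributes at least $-\delta D/(2K)$ in expectation.

For $T$ a multiple of $L$, we conclude that

$$\frac1T\mathbb E\sum_{t=1}^T(-\beta_tx_t)\ge\frac1T\mathbb E\sum_{t=1}^T\gamma_t(w_t-f)-(1-f)\bar\gamma+\frac\delta{2L}\Big(1-\nu-\frac{D+2}K\Big)-\frac DT.$$

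Each realization of the walk fixes the intensities, rewards and endpoint choices, so (2) holds conditionally on the walk. The averages in (2) are bounded. By Fatou's lemma, (2) therefore also holds after averaging over the walk. Letting $T\to\infty$ gives (4). ∎

## Appendix B: Proof of Theorem 1

*Lower bound.* Use the moving window with $r=\ell=0$. Then $L=1$, $\nu=0$ and $\beta_t=m_t$. Also $\gamma_t=\delta/2$ in every slot, including at the two extreme levels. Inequality (4) becomes

$$\eta\ge\frac\delta2\Big(f-\frac{D+2}K\Big).$$

Take $K=\lceil2(D+2)/f\rceil$. The bracket is at least $f/2$, and $\delta\ge f/(2(D+2))$. This gives the bound.

*Upper bound.* Since $C_t\subseteq[0,D]$ and $f\le1$, policy (5) satisfies (1). Let $c_t$ be the midpoint of $C_t$, and put

$$\Psi(q)=\frac{(q-f/2)^2}{2(D-f)}.$$

Up to a term independent of $q$, the function $\Psi(q)-\beta_tq$ equals $(q-c_t)^2/(2(D-f))$. By the definition of $N$, we have $|q_{t+1}-c_t|\le\max\{|q_t-c_t|,f/2\}$. Hence

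$$-\beta_tx_t+\Psi(q_{t+1})-\Psi(q_t)\le\frac{f^2}{8(D-f)}\le\frac{f^2}{8(D-1)}.$$

Since $\Psi$ is bounded on $[0,D]$, averaging over $t$ completes the proof. ∎

## Appendix C: Proof of Lemma 2

*Step 1: convexity.* Suppose $U_{t+1}$ is convex, with slope $s_j$ on $[j-1,j]$. It differs from $\Phi$ at finitely many integers, so the minimizer $k=k_t$ exists. We have

$$s_k\le b_t\le s_{k+1},\qquad h_t=\min\{b_t-s_k,\ s_{k+1}-b_t\}.$$

The update replaces these two slopes by $s_k+h_t\le b_t$ and $s_{k+1}-h_t\ge b_t$. So $U_t$ is convex, $U_t\ge U_{t+1}$, and the slope of $U_t$ on $C_t$ is $b_t$. Every point of $C_t$ therefore minimizes $U_t(z)-b_tz$.

*Step 2: the cost.* The point $z_{t+1}$ lies in the convex hull of $\{z_t\}\cup C_t$. By Step 1,

$$U_{t+1}(z_{t+1})-b_tz_{t+1}\le U_t(z_{t+1})-b_tz_{t+1}\le U_t(z_t)-b_tz_t.$$

Summing over $t$ shows that the left side of (i) is at most $u(z_1)$, where $u=U_1-\Phi\ge0$.

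*Step 3: the total increase.* Let $M=\sum_{k\in\mathbb Z}u(k)=\sum_th_t$. Let $\bar s_j=\kappa(j-\frac12)$ be the slopes of $\Phi$. We follow $\mathcal E=\sum_j(s_j^2-\bar s_j^2)$ through the backward pass. This sum has finitely many nonzero terms and starts at zero. Since $s_{k+1}-s_k\ge2h_t$, update $t$ changes it by

$$-2h_t(s_{k+1}-s_k)+2h_t^2\le-2h_t^2.$$

At the end, $s_j-\bar s_j=u(j)-u(j-1)$. Hence

$$\mathcal E\ge2\sum_j\bar s_j\big(u(j)-u(j-1)\big)=-2\kappa M.$$

By the Cauchy–Schwarz inequality, $M^2/n\le\sum_th_t^2\le\kappa M$. Thus

$$M\le\kappa n.\tag{C.1}$$

*Step 4: the largest increase.* For integers $k$ and $j$, convexity of $U_1$ gives $u(k+j)+u(k-j)\ge2u(k)-\kappa j^2$. Summing over $|j|\le r$ and using (C.1), we obtain

$$u(k)\le\frac{\kappa n}{2r+1}+\frac{\kappa r(r+1)}6.$$

Take $r=\lfloor n^{1/3}\rfloor\ge1$. Then $n^{1/3}\le r+1\le\frac23(2r+1)$ and $r(r+1)\le2n^{2/3}$. So $u\le\kappa n^{2/3}$ at the integers, and by interpolation everywhere. With Step 2, this proves (i).

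*Step 5: the location of $C_t$.* Let $z\in C_t$ and $z^*=b_t/\kappa$. We have $\Phi\le U_t\le U_1\le\Phi+\kappa n^{2/3}$, and $z$ minimizes $U_t(z)-b_tz$. Therefore

$$\Phi(z)-b_tz\le\Phi(z^*)-b_tz^*+\kappa n^{2/3}.$$

By (7), $(z-z^*)^2\le2n^{2/3}+\frac14\le\frac94n^{2/3}$, which is (ii).

Under the hypothesis of (iii), part (ii) shows that no $C_t$ contains $0$. Hence no $k_t$ equals $0$, and $u(0)=0$. Step 2 then gives (iii). ∎

## Appendix D: Proof of Theorem 2

### Part (a)

If $D\le5$, always offer $q_{t+1}\in[0,1]$. By (6), the extra emissions over $T$ slots are at most $\sum_t\max\{\beta_{t+1}-\beta_t,0\}\le(T+1)/2$. This suffices because $1/2\le16/(DR)$.

If $D\ge6$, run Algorithm 1 on consecutive blocks with

$$n=\min\{H+1,\lfloor(D/6)^3\rfloor\},\qquad\kappa=2/D,\qquad b_t=\beta_t+\tfrac12,\qquad z_t=q_t.$$

The prices of a block are known at its first slot. We have $b_t/\kappa\in[D/4,3D/4]$ and $\frac32n^{1/3}\le D/4$. Lemma 2(ii) therefore gives $C_t\subseteq[0,D]$, so (1) holds.

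Now sum Lemma 2(i) over the blocks. The $\Phi$ terms telescope, while the shift by $\frac12$ and an unfinished block contribute bounded amounts. The overhead is thus at most $\kappa n^{-1/3}$. Since $n^{1/3}\ge R/8$, this is at most $16/(DR)$.

### Part (b)

Put $\rho=n^{1/3}$ and $\epsilon=15/\rho^2<1$. The policy offers width $1-\epsilon$. It uses the remaining margin to move work toward cleaner slots and to undo the previous block's net deviation.

*Start-up.* Offer $X_t=[\epsilon,1]$ until the lag first reaches a value $q^0\ge28\rho$. This takes a bounded number of slots, and $q^0\le28\rho+1$.

Divide the remaining time into blocks $\mathcal B_1,\mathcal B_2,\dots$ of $n$ slots. Let $\mu_k$ be the mean intensity in $\mathcal B_k$. For block $k$, set

$$b_t=\beta_t-\mu_{k+1}\quad(t\in\mathcal B_k),\qquad A=\frac1n\sum_{t\in\mathcal B_k}|b_t|.$$

These values are known when the block starts, since $H\ge2n-1$.

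*Classes.* Class $0$ consists of the slots of the block with $|b_t|\le A$. Class $j\ge1$ consists of those with $2^{j-1}A<|b_t|\le2^jA$. Let $n_j$ be the size of class $j$, so that $\sum_{j\ge1}2^{j-1}n_j\le n$.

Run a separate copy of Algorithm 1 on each nonempty class, starting from state $0$. Let $\xi_t\in[-1,1]$ be the change of state of the copy that is active in slot $t$. Call the sum of $-b_t\xi_t$ over a class its *cost*. Since $\Phi\ge\Phi(0)=0$, Lemma 2 gives the following.

- For class $0$, take $\kappa=A/\rho$. The state stays within $\frac52\rho$ of zero, and the cost is at most $A\rho$. If $A=0$, any $\kappa>0$ gives the same conclusions.
- For class $j\ge1$, take $\kappa=2^{j-1}A/(\frac32n_j^{1/3})$. Then $\frac32n_j^{1/3}<|b_t|/\kappa\le3n_j^{1/3}$. The state stays within $\frac92n_j^{1/3}$ of zero, and the cost is at most zero by Lemma 2(iii).

Hölder's inequality gives

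$$\sum_{j\ge1}n_j^{1/3}\le\Big(\sum_{j\ge1}2^{j-1}n_j\Big)^{1/3}\Big(\sum_{j\ge1}2^{-(j-1)/2}\Big)^{2/3}\le(2+\sqrt2)^{2/3}\rho\le\tfrac73\rho.$$

Consequently, all partial sums of $\xi_t$ from the start of the block have absolute value at most $\frac52\rho+\frac92\cdot\frac73\rho=13\rho$. Also $-\sum_{t\in\mathcal B_k}b_t\xi_t\le A\rho$.

*The offer.* Set $Z_0=0$. For $t\in\mathcal B_k$, define

$$v_t=(1-\epsilon)\xi_t+\rho^{-2}\operatorname{sgn}b_t,\qquad x_t=v_t-\frac{Z_{k-1}}n,\qquad Z_k=\sum_{t\in\mathcal B_k}v_t.\tag{D.1}$$

As $\xi_t$ ranges over the unit interval allowed by the active copy, $x_t$ ranges over an interval of width $1-\epsilon$. This interval is the offer $X_t$, and the dispatch determines $\xi_t$.

*Feasibility.* Partial sums of $v_t$ in a block have absolute value at most $13\rho+n\rho^{-2}=14\rho$. In particular, $|Z_k|\le14\rho$, so

$$|x_t|\le1-\epsilon+\rho^{-2}+14\rho^{-2}=1.$$

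After $i$ slots of block $k$, the lag equals $q^0+(1-i/n)Z_{k-1}$ plus a partial sum of $v_t$. It is therefore within $28\rho$ of $q^0$ and lies in $[0,56\rho+1]\subseteq[0,D]$. So (1) holds.

*Emissions.* In each block,

$$-\sum_{t\in\mathcal B_k}b_tv_t\le(1-\epsilon)A\rho-\rho^{-2}nA\le0.$$

By (D.1) and the definition of $b_t$,

$$-\sum_{t\in\mathcal B_k}\beta_tx_t=-\sum_{t\in\mathcal B_k}b_tv_t-\mu_{k+1}Z_k+\mu_kZ_{k-1}.$$

The last two terms telescope, so the extra emissions over any number of initial blocks are at most $14\rho$. The start-up and an unfinished block add a bounded amount. The long-run overhead is therefore at most zero. ∎

## Appendix E: Proof of Theorem 3

Let $K=12D$, so that $(D+2)/K\le1/4$ and $\delta\ge1/(12D)$. Let $g=\lceil H^{1/3}\rceil$. If $4g+1\le K$, use the moving window with $r=2g$ and $\ell=g^2$. This is allowed because $\ell L\ge g^3\ge H$. Otherwise, including when $H=\infty$, use the full window. Since $4g+1\le9(H+1)^{1/3}$, in both cases

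$$L=\min\{K,4g+1\}\le12R.$$

We claim that $\nu\le1/4$ and $\bar\gamma\le2\delta L$. For the full window, this holds because $\nu=0$ and $\gamma_t\le1\le\delta L$.

For the moving window, let $\psi$ be the $2K$-periodic map on $\mathbb Z$ with $\psi(j)=\psi(2K-1-j)=j$ for $0\le j<K$. It is 1-Lipschitz and maps a simple random walk to a walk with the transition law of $W$. Hence

$$\mathbb E(W_s-W_{s-\ell})^2\le\ell=g^2.$$

The window contains every level within $2g$ of $W_{s-\ell}$. Chebyshev's inequality gives $\nu\le1/4$ if $g\ge1$, and $\nu=0$ if $g=0$. For $t$ in round $s$, the value $m_{t+1}$ is $\delta W_s$ or $\delta W_{s+1}$, so

$$|\theta_t|\le\delta\big(1+|W_s-W_{s-\ell}|+(L-1)\big).$$

Thus $\mathbb E\gamma_t\le\mathbb E|\theta_t|\le\delta(L+g)\le2\delta L$, which proves the claim.

Inequality (4) now yields

$$\eta\ge\frac\delta{4L}-2(1-f)\delta L.$$

If $1-f\le(48R)^{-2}$, then $1-f\le1/(16L^2)$. Hence $\eta\ge\delta/(8L)\ge1/(1152\,DR)$. ∎
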